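# Exact Bayes–confidence intervals for the lifted predictive model: existence, optimal length and loss of monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAPS algorithm targets intervals whose coverage is $1-\alpha$ given a scalar prediction. When the response is a model parameter, these are credible intervals, whereas a confidence interval must have this coverage given the parameter. We ask whether the free shape adjustment in MAPS can deliver both properties exactly. For a prescribed prior, earlier interval constructions match the two probabilities only asymptotically. We prove that exact matching is possible once the prediction is precise enough, with a non-randomised interval that has continuous endpoints. The result covers location models with smooth log-concave errors and log-Lipschitz priors, and the conjugate normal model. We find the sharp first-order length, which for skewed errors can exceed that of the shortest credible interval by a fixed factor. We also prove two obstructions in the normal model. No such interval exists if the prediction is too weak. At any given precision, its endpoints can be monotone for at most finitely many levels $\alpha\le1/2$.

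## 1 Introduction

Salnikov, Leonte and Michalewicz (2024) reduce uncertainty quantification for a trained model to the study of two scalars, the prediction and the response. Their lifted predictive model (LPM) describes this pair, and their MAPS algorithm estimates intervals with the correct coverage given the first member. Since both members are scalar, it is equally natural to condition on the second. In this work we construct intervals that are exact under both conditionings, and determine what this costs.

### 1.1 Notation

Let $Y\in\mathbb R$ be the response and $S\in\mathbb R$ the prediction. The latter is either the output $\hat f(X)$ of a trained model or its debiased version $\psi(\hat f(X))$, where $\psi(t)=\mathbb E[Y\mid\hat f(X)=t]$. We treat the law of $(S,Y)$ as known, as it effectively is in simulation-based inference.

Write $p$ for the joint density, $p_S$ and $p_Y$ for the marginals, $F(y\mid s)$ for the conditional distribution function of $Y$, and $Q(s,\cdot)$ for its inverse. The model is *regular* if $p$ is positive and $C^1$ on $\mathbb R^2$, $p_S$ and $F$ are $C^1$, and $p_Y$ is continuous.

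Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

### 1.2 Motivation

Up to endpoints, the intervals with probability $\beta$ given $S=s$ are

$$[\,l(s,a),\,r(s,a)\,),\qquad l(s,a)=Q(s,a),\quad r(s,a)=Q(s,a+\beta),\quad a\in[0,\alpha].\tag{1}$$

We call them *MAPS intervals*. Salnikov et al. write $a=\alpha/2+h$ and choose the shape adjustment $h$ to minimise length.

In their application to neural Bayes estimators, $Y$ is a parameter drawn from a prior and $S$ is its estimate. They describe the output as a confidence interval given the estimator. Its guarantee is a posterior one, however, and its coverage at a fixed parameter value need not be $\beta$.

This suggests spending the shape adjustment differently. *Can $a(s)$ be chosen so that (1) also has coverage exactly $\beta$ given $Y=y$, for every $y$?* A Bayesian and a frequentist would then report the same interval at the same level. In regression, the miss rate would depend neither on the predicted value nor on the realised one.

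### 1.3 Related work

Lindley (1958) shows that exact agreement of one-sided credible and confidence limits at all levels essentially requires a location model with a flat prior. Welch and Peers (1963) choose the prior to obtain asymptotic agreement. Müller and Norets (2016) and Duanmu, Roy and Smith (2023) obtain finite-sample agreement on finite and compact parameter spaces respectively. They also choose the prior, and they allow randomised sets.

The closest work is that of Severini (1993) and Sweeting (1999). The idea of keeping the prior and moving the credible interval is theirs. Their intervals match the two probabilities to a finite order in an asymptotic expansion. We know of no earlier exact construction of intervals for a general class of prescribed proper priors.

The difficulty lies in the shape of the set. Romanovskii and Sudakov (1965) show that any pair with a joint density admits an event of probability $\beta$ that is independent of each coordinate. The sections of that event need not be intervals. Theorem 3 shows that in some normal models they cannot be.

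| Method | Prescribed prior | Finite-sample | Non-randomised interval |
|---|:-:|:-:|:-:|
| This paper | ✓ | ✓ | ✓ |
| Welch and Peers | ✗ | ✗ | ✓ |
| Severini; Sweeting | ✓ | ✗ | ✓ |
| Müller and Norets; Duanmu et al. | ✗ | ✓ | ✗ |
| Romanovskii and Sudakov | ✓ | ✓ | ✗ |

*Table 1: General constructions of sets that are both credible sets and confidence sets.*

Each of the two requirements has its own literature. Pratt (1963) and Yu and Hoff (2018) use a prior to allocate the tail errors of an exact confidence interval. Van der Laan and Alaa (2024) study conformal coverage given a prediction.

Our proofs borrow three ideas. Dvoretzky, Wald and Wolfowitz (1951) remove randomisation under finitely many constraints. We face a continuum of constraints, and alternate fast oscillations with small corrections in the manner of Nash (1954). The last step of Theorem 4 uses the Lyapunov–Perron construction of a stable manifold.

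### 1.4 Contributions

**Existence.** A closed-form correction makes a randomised MAPS interval exact given $Y$ (Lemma 1). The randomisation can then be removed, leaving continuous endpoints (Theorem 1). This gives exact intervals in nearly additive models (Theorem 2) and in the conjugate normal model (Theorem 3).

**Optimal length.** Among all sets with both properties, ours are the shortest to first order. They are close to the interval on which the error has mean zero. In general this is neither the equal-tailed interval nor the shortest one.

**Obstructions.** In the normal model we give explicit lower bounds on the precision required. We also show that an exact interval with monotone endpoints is unique when it exists, and that in the normal model it exists at only finitely many levels $\alpha\le 1/2$ (Theorem 4).

### 1.5 Paper outline

Section 2 defines doubly exact sets and our main class of models. Section 3 presents the construction. Section 4 gives the results on existence, length and monotonicity. Proofs are in the appendices.

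## 2 Doubly exact intervals

**Definition 1.** A set $C(S)$, possibly depending on an independent random variable, is *doubly exact* if

$$\mathbf{Pr}(Y\in C(S)\mid S)=\mathbf{Pr}(Y\in C(S)\mid Y)=\beta\quad\text{almost surely}.\tag{2}$$

For MAPS intervals in a regular model, (2) holds at every $s$ and every $y$ as soon as it holds almost surely. Indeed, $\mathbb I\{l\le y<r\}$ is right-continuous in $y$, and $y\mapsto p(\cdot,y)/p_Y(y)$ is continuous in $L_1$ by Scheffé's lemma. So the coverage given $Y=y$ is right-continuous.

Fix a reference error density $q$ that is positive, $C^1$ and strictly log-concave, with mean zero. Suppose that $q(u)+|q'(u)|\le c^{-1}e^{-2c|u|}$ for some $c>0$.

**Assumption 1.** For some $\sigma,\varepsilon>0$ we have $Y=S+\sigma U$, where $U$ has density $q_s(u)$ given $S=s$. The functions $p_S(s)$ and $q_s(u)$ are positive and $C^1$, and for all $s$ and $u$,

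$$\sigma\,|(\log p_S)'(s)|\le\varepsilon,\tag{A1}$$

$$|q_s(u)-q(u)|+|\partial_uq_s(u)-q'(u)|+\sigma|\partial_sq_s(u)|\le\varepsilon e^{-c|u|}.\tag{A2}$$

**Example 1 (Homoscedastic LPM).** Let $U\sim q$ be independent of $S$, and let $\log p_S$ be $C^1$ with derivative bounded by $B$. Then Assumption 1 holds with $\varepsilon=B\sigma$.

**Example 2 (Location parameter).** Let $Y$ be a parameter whose log prior density is $C^1$ with derivative bounded by $B$, as for logistic and Student priors. Let $S=Y-\sigma U$, with $U\sim q$ independent of $Y$. Then

$$p_S(s)=\int p_Y(s+\sigma u)q(u)\,du,\qquad q_s(u)=q(u)\,\frac{p_Y(s+\sigma u)}{p_S(s)}.$$

Hence $|(\log p_S)'|\le B$, and the last ratio is $\exp\{O(B\sigma(1+|u|))\}$. Assumption 1 holds with $\varepsilon=O(B\sigma)$ as $\sigma\to0$.

### 2.1 The balanced interval

Under (2), the coverage event is independent of $Y$ and of $S$. It is therefore uncorrelated with the error $Y-S$. This points to the *balanced interval* $[L_*,R_*)$, defined by

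$$\int_{L_*}^{R_*}q(u)\,du=\beta,\qquad\int_{L_*}^{R_*}u\,q(u)\,du=0.\tag{3}$$

Let $Q_0$ be the quantile function of $q$, and put

$$\mu(a)=\int_a^{a+\beta}Q_0(v)\,dv,\qquad\Lambda_0(a)=\mu'(a)=Q_0(a+\beta)-Q_0(a).$$

Since $\Lambda_0>0$ and $\mu(0)<0<\mu(\alpha)$, the function $\mu$ has a unique zero $a_*\in(0,\alpha)$. So (3) has a unique solution. Equations (3) are the classical conditions for an unbiased test against exponential tilts of $q$ (Lehmann and Romano, 2005, Section 4.2).

## 3 The correction algorithm

We first allow $a$ in (1) to be drawn at random given $S$.

**Definition 2.** A *mixing density* is a continuous function $m:\mathbb R\times(0,\alpha)\to[0,\infty)$ with $\int m(s,a)\,da=1$ for all $s$. We require its *tube* $\{m>0\}$ to have the form $\{a^-(s)<a<a^+(s)\}$, for continuous functions $0<a^-<a^+<\alpha$.

Draw $a$ from $m(S,\cdot)$ and let $C$ be the resulting interval. Its *defect* is

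$$\begin{aligned}G_m(y)&=\mathbf{Pr}(Y\le y,\,Y\in C)-\beta\,\mathbf{Pr}(Y\le y)\\&=\iint p_S(s)\,m(s,a)\Big[\min\{\beta,(F(y\mid s)-a)_+\}-\beta F(y\mid s)\Big]\,da\,ds.\end{aligned}\tag{4}$$

The interval is doubly exact if and only if $G_m\equiv0$. In that case we call $m$ *exact*.

Let $\Theta(s,a)=(l(s,a),r(s,a))$, with Jacobian $J=l_sr_a-l_ar_s$. A point of the tube is *active* if $J\ne0$ there. Near an active point the two endpoints can be moved independently, and this lets us alter the defect in a prescribed way.

**Lemma 1.** *Let the model be regular, and let $O$ be an open set of active points on which $\Theta$ is injective. Let $\Psi\in C^2(\mathbb R^2)$ have support in $\Theta(O)$, and suppose this support meets each quadrant $\{l\le y\le r\}$ in a compact set. Define*

$$N_1=\frac{|J|}{p_S}\,(\partial_l\Psi)\circ\Theta,\qquad N_2=-\frac{|J|}{p_S}\,(\partial_r\Psi)\circ\Theta$$

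*on $O$, and set both to zero elsewhere. Then $\partial_aN_i$ is continuous, is supported in $O$, and integrates to zero in $a$. Adding $\partial_aN_1$ to $m$ adds $\int\Psi(y,r)\,dr$ to $G_m(y)$. Adding $\partial_aN_2$ adds $\int\Psi(l,y)\,dl$.*

Thus the choice $\Psi(l,r)=-G_m(l)\,\kappa(r-l)$, with $\kappa$ a probability density, cancels the whole defect in one step. It remains to check that the corrected density is positive. Algorithm 1 states the procedure under Assumption 1, in units where $\sigma=1$.

> **Algorithm 1: Corrected MAPS**
>
> **Require:** the law of $(S,Y)$, a level $\alpha$, a prediction $s$.
>
> 1. Choose a continuous density $m_0(a)$, positive exactly on a short interval $(a^-,a^+)\ni a_*$, with $\int m_0\mu=0$. Compute $G=G_{m_0}$.
> 2. Choose an open interval $I$ with $\bar I\subset(a^-,a^+)$ and $\Lambda_0'\ne0$ on $\bar I$. Choose a smooth density $\kappa$ with compact support in $\Lambda_0(I)$.
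> 3. For $a\in I$ put
> $$N(s,a)=-\frac{|J(s,a)|}{p_S(s)}\big\{G'(l)\,\kappa(r-l)-G(l)\,\kappa'(r-l)\big\},\tag{5}$$
> where $(l,r)=\Theta(s,a)$. Put $N=0$ for $a\notin I$.
> 4. Draw $a$ from $m_0+\partial_aN(s,\cdot)$.
>
> **Return:** $[l(s,a),r(s,a))$.

Every realisation has probability exactly $\beta$ given $S=s$. The randomisation only moves a little probability between the two tails.

### 3.1 Removing the randomisation

Call $m$ *flexible* if every real number is the lower endpoint $l(s,a)$ of some active point. The next result needs no small parameter.

**Theorem 1.** *Let the model be regular, and let $m$ be an exact and flexible mixing density. Then there is a continuous function $a(\cdot)$ with $a^-\le a\le a^+$ such that the non-randomised interval $[l(s,a(s)),r(s,a(s)))$ is doubly exact.*

See Appendix A for proofs of Lemma 1 and Theorem 1.

## 4 Properties of doubly exact intervals

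**Theorem 2.** *For every $\eta>0$ there is an $\varepsilon_0=\varepsilon_0(q,c,\alpha,\eta)>0$ such that the following hold under Assumption 1 with $\varepsilon\le\varepsilon_0$.*

*(i) There is a non-randomised doubly exact interval with continuous endpoints. For every $s$, they lie within $\eta\sigma$ of $s+\sigma L_*$ and $s+\sigma R_*$ respectively.*

*(ii) Every doubly exact set, of any shape and randomised or not, has expected Lebesgue measure at least $\sigma(R_*-L_*-\eta)$.*

The proof, in Appendix B, also shows that Algorithm 1 is well defined and doubly exact for small $\varepsilon$.

In Examples 1 and 2, the least expected length is therefore $\sigma(R_*-L_*)(1+o(1))$ as $\sigma\to0$. If $q$ is symmetric, the balanced interval is the shortest one, and the second guarantee is free to first order. If $q(L_*)\ne q(R_*)$, it costs a fixed factor.

For instance, let $q$ be a centred standard exponential density, smoothed by a little Gaussian noise, and let $\alpha=0.05$. As the smoothing vanishes, the shortest length tends to $\log20\approx3.00$. Before centring, the limiting balanced endpoints solve $le^{-l}=re^{-r}$ and $e^{-l}-e^{-r}=0.95$, which gives length about $4.72$. Exactness then costs about 58% in length. This bound concerns equality in (2), and does not apply to conservative sets.

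### 4.1 The normal model

Normal priors violate (A1) and need a separate argument. Consider

$$S\sim\mathcal N(0,n),\qquad Y=S+U,\qquad U\sim\mathcal N(0,1)\text{ independent of }S,\tag{6}$$

where $n>0$. The correlation is $\rho=\sqrt{n/(n+1)}$.

Up to scale, (6) describes a normal mean with a standard normal prior and $n$ observations of unit variance. Then $S$ is the posterior mean and $S+S/n$ is the maximum likelihood estimate. It is also the bivariate normal regression in Figure 1 of Salnikov et al.

**Theorem 3.** *Consider model (6).*

*(i) Let $\mathcal A\subset(0,1)$ be compact and $\eta>0$. There is an $n_0$ such that, for all $n\ge n_0$ and $\alpha\in\mathcal A$, a non-randomised doubly exact interval with continuous endpoints exists. Its midpoint is within $\eta$ of $s+s/(2n)$, and its expected length is at most $2z_{\alpha/2}+\eta+n^{-1/2}$.*

*(ii) Let $\alpha<1/2$. If a doubly exact MAPS interval exists, even with $a$ drawn at random, then*

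$$\rho\ge\frac{z_\alpha}{z_{\alpha/2}}\qquad\text{and}\qquad n+1\ge\frac{2z_\alpha^2}{\pi^2}\log\frac{z_\alpha^2}{\pi}.\tag{7}$$

The interval in (i) is centred near the average of the Bayesian and frequentist estimates. At the 95% level, (7) requires $\rho\ge0.839$. As $\alpha\to0$, it requires

$$n\ge\Big(\frac4{\pi^2}-o(1)\Big)\log\frac1\alpha\,\log\log\frac1\alpha.$$

So no fixed sample size supports doubly exact intervals at every level. See Appendix C.1 for a proof.

### 4.2 Monotone endpoints

Call a non-randomised interval *monotone* if both endpoints are non-decreasing in $s$. Jumps and infinite values are allowed. The proof of Theorem 1 introduces oscillations, and one may suspect that the loss of monotonicity is an artefact of the method. The next result shows that it is not.

**Theorem 4.** *(i) A regular model has at most one monotone doubly exact interval at each level, up to null sets.*

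*(ii) In model (6), for each $n>0$, a monotone doubly exact interval exists for at most finitely many $\alpha\in(0,1/2]$.*

Take $\mathcal A=[0.01,0.1]$ and $n\ge n_0$. Then continuous doubly exact intervals exist at every level in $\mathcal A$. At all but finitely many of these levels, every doubly exact interval has an endpoint that sometimes falls when the estimate rises. See Appendix C.2 for a proof.

## Conclusion

When the prediction is precise enough, the shape adjustment in MAPS can make a credible interval an exact confidence interval without changing the prior. The optimal interval balances the error, and exactness is in general incompatible with monotone endpoints.

Our results concern a known joint law and one level at a time. The thresholds $\varepsilon_0$ and $n_0$ are not explicit, and we do not show that (7) is sharp. Priors with hard boundaries, such as the uniform priors used by Salnikov et al., are not covered.

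## Appendix A. Proofs for the correction algorithm

### A.1 Proof of Lemma 1

**Step I: Show that $\partial_aN_i$ is continuous.** By regularity $Q$ is $C^1$, and so is $Q_v=p_S(s)/p(s,Q)$. Hence $J$ and $\partial_aJ$ are continuous.

The map $\Theta$ is a diffeomorphism from $O$ onto $\Theta(O)$. Suppose that points of $O$ with images in $\operatorname{supp}\Psi$ converge to $(s,a)$. Then their images converge to a point of $\operatorname{supp}\Psi\subset\Theta(O)$, so $(s,a)\in O$. Thus $N_i$ has support inside $O$, and its extension by zero has a continuous $a$-derivative. As $N_i(s,\cdot)$ has compact support, this derivative integrates to zero.

**Step II: Compute the change in the defect.** Integrating by parts in (4), adding $\partial_aN$ to $m$ changes $G_m(y)$ by

$$\int p_S(s)\int_{F(y\mid s)-\beta}^{F(y\mid s)}N(s,a)\,da\,ds=\iint p_S\,N\,\mathbb I\{l\le y<r\}\,da\,ds.\tag{8}$$

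Here $N$ is extended by zero to all real $a$. For $N_1$, the change of variables $\Theta$ gives

$$\iint_{l\le y<r}\partial_l\Psi\,dl\,dr=\int_{r>y}\Psi(y,r)\,dr.$$

The restriction $r>y$ can be dropped because $\Psi$ is supported in $\{l<r\}$. The case of $N_2$ is the same, integrating first in $r$. ∎

### A.2 Proof of Theorem 1

We narrow the tube repeatedly while keeping $m$ exact and flexible.

Let $M(s,\cdot)$ be the distribution function of $m(s,\cdot)$. Its inverse $M^{-1}(s,\cdot):[0,1]\to[a^-(s),a^+(s)]$ is jointly continuous. Fix an integer $j\ge1$. Let $K$ be a compact interval containing both endpoints $l$ and $r$ for all points of the closed tube with $|s|\le j+1$.

**Step I: Narrow the tube at the cost of a small defect.** For $0<\delta\le1$ put

$$k^0_\delta(t)=\sum_{i\in\mathbb Z}\delta^{-2}(\delta-|t+i|)_+,\qquad k_\delta(v,t)=\tfrac12\{k_\delta^0(t+v/2)+k_\delta^0(t-v/2)\}.$$

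Then $k_\delta(v,t)$ is jointly continuous and has period one in $t$. Also $k_1\equiv1$, and

$$\int_0^1k_\delta(v,t)\,dv=\int_0^1k_\delta(v,t)\,dt=1.$$

For $v\in[0,1]$, it is positive exactly when $|v-2\|t\||<2\delta$, where $\|t\|$ is the distance from $t$ to $\mathbb Z$.

Let $\delta:\mathbb R\to(0,1]$ be continuous and equal to one for $|s|\ge j+1$. For $\omega>0$ define

$$m_\omega(s,a)=m(s,a)\,k_{\delta(s)}(M(s,a),\omega s).$$

This is a mixing density, with tube

$$\big\{0<M(s,a)<1,\ \ |M(s,a)-2\|\omega s\||<2\delta(s)\big\}.\tag{9}$$

By local uniform continuity of $M^{-1}$, this tube has width at most $1/j$ wherever $\delta(s)$ is below a threshold that does not depend on $\omega$.

We have $m_\omega-m=\partial_aN$, where $N=\int_0^{M(s,a)}\{k_{\delta(s)}(v,\omega s)-1\}\,dv$. Since $m$ is exact, (8) shows that $D=G_{m_\omega}$ vanishes outside $K$, and that

$$D'(y)=\int p(s,y)\,\big\{N(s,F(y\mid s))-N(s,F(y\mid s)-\beta)\big\}\,ds.$$

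This can be differentiated once more. Each of $D$, $D'$ and $D''$ then has the form $\int_{-j-1}^{j+1}Z(y,s,\omega s)\,ds$. Here $Z$ is continuous, does not depend on $\omega$, and is periodic with mean zero in its last argument. Splitting the integral into periods and using uniform continuity gives $\|D\|_{C^2}\to0$ as $\omega\to\infty$.

**Step II: Absorb the defect.** Suppose that $O$ is an open set of active points of $m$, with $l(O)\supset K$ and $\delta(s)=1$ throughout $O$.

By the inverse function theorem and compactness, there are finitely many open rectangles $U_i\times V_i$ such that the $U_i$ cover $K$. They can be chosen inside $\Theta(O_i)$, for open sets $O_i\subset O$ on which $\Theta$ is injective. Take smooth $\chi_i$ with compact support in $U_i$ that sum to one on $K$, and smooth densities $\kappa_i$ with compact support in $V_i$.

Apply Lemma 1 to each $\Psi_i(l,r)=-\chi_i(l)D(l)\kappa_i(r)$. The sum of the corrections cancels $D$. It has size $O(\|D\|_{C^2})$ and is supported in a fixed compact subset of $O$, where $m_\omega=m$ is bounded below. So for all large $\omega$ there is an exact mixing density with tube (9).

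**Step III: Narrow the tube over all of $[-j,j]$.** Recall that $l_a>0$. By flexibility, each $y\in K$ lies in the interior of the $l$-image of a closed vertical segment of active points. Finitely many segments suffice to cover $K$ in this way. Call this system $\Sigma_1$.

A small horizontal translate $\Sigma_2$ has the same properties, and shares no abscissa with $\Sigma_1$. Let $B_1$ and $B_2$ be disjoint compact neighbourhoods of the two sets of abscissae.

Apply Steps I and II with $\delta=1$ near the abscissae of $\Sigma_1$, with $\delta$ small on $[-j,j]\setminus B_1$, and with $O$ a neighbourhood of $\Sigma_1$. By (9), the new tube contains all points

$$\big(s,\,M^{-1}(s,2\|\omega s\|)\big),\qquad0<2\|\omega s\|<1.$$

This curve crosses the entire old tube over every $s$-interval of length $1/\omega$. For large $\omega$, it therefore contains an arc uniformly close to each segment of $\Sigma_2$. These arcs consist of active points and lie over the interior of $B_2$. By the intermediate value theorem, their $l$-images cover $K$.

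Now apply Steps I and II to the new density. Take $\delta=1$ on $B_2$, $\delta$ small on $[-j,j]\cap B_1$, and $O$ a neighbourhood of the arcs. The result is exact. Its tube lies in the original one, and has width at most $1/j$ over $[-j,j]$.

The result is also flexible. The arcs remain active, which deals with $y\in K$. Any $y\notin K$ was the lower endpoint of an active point with $|s|>j+1$, where the tube has not changed.

**Step IV: Pass to the limit.** Repeating Step III for $j=1,2,\dots$ gives exact mixing densities with nested tubes. Their boundaries converge locally uniformly to a single continuous function $a(\cdot)$. The bracket in (4) is bounded and continuous in $a$. By dominated convergence, the interval defined by $a(\cdot)$ has zero defect. ∎

## Appendix B. Proof of Theorem 2

Rescale so that $\sigma=1$, and take $\varepsilon\le c/2$. The model is then regular by dominated convergence.

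The derivative $\Lambda_0'(a)$ vanishes only when $q$ takes equal values at the two endpoints. By strict unimodality, this happens for at most one $a$. So we can fix $m_0$, $I$ and $\kappa$ as in Algorithm 1. Take $[a^-,a^+]\subset(0,\alpha)$ so short that $Q_0(a)$ and $Q_0(a+\beta)$ stay within $\eta/2$ of $L_*$ and $R_*$ on it. Implied constants depend only on $q$, $c$, $\alpha$ and these choices.

**Step I: Show that $|G|+|G'|+|G''|=O(\varepsilon)\,p_S$.** Let $H(s,\cdot)$ and $H_0$ be the distribution functions of $q_s$ and $q$. Put

$$\Gamma(v)=\int m_0(a)\min\{\beta,(v-a)_+\}\,da-\beta v.$$

Then $\Gamma\in C^2[0,1]$, $\Gamma(0)=\Gamma(1)=0$ and $|\Gamma'|\le1$. From (4) and its derivative, substituting $s=y-u$ gives

$$G(y)=\int p_S(y-u)\,\Gamma(H(y-u,u))\,du,$$

$$G'(y)=\int p_S(y-u)\,q_{y-u}(u)\,\Gamma'(H(y-u,u))\,du.\tag{10}$$

By (A1), $|p_S(y-u)/p_S(y)-1|\le\varepsilon|u|e^{c|u|/2}$. By (A2), both $|H-H_0|$ and $|\partial_sH|$ are at most $\varepsilon c^{-1}e^{-c|u|}$. Also $|\Gamma(H_0(u))|=O(e^{-c|u|})$. Hence

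$$\frac{G(y)}{p_S(y)}=\int\Gamma(H_0(u))\,du+O(\varepsilon),\qquad\frac{G'(y)}{p_S(y)}=\Gamma(1)-\Gamma(0)+O(\varepsilon).$$

The second main term is zero. So is the first, since integration by parts gives

$$\int\Gamma(H_0(u))\,du=-\int_0^1Q_0(v)\Gamma'(v)\,dv=-\int m_0\mu+\beta\int_0^1Q_0=0.$$

Finally, differentiate (10) in $y$. Each resulting term contains $p_S'$, $\partial_sq_s$ or $\partial_sH$. So $G''=O(\varepsilon)p_S$.

**Step II: Show that Algorithm 1 gives an exact and flexible mixing density.** For $v$ in a compact subset of $(0,1)$ and $\varepsilon$ small, (A2) gives

$$Q(s,v)=s+Q_0(v)+O(\varepsilon),\qquad Q_s=1+O(\varepsilon),\qquad Q_v=Q_0'(v)+O(\varepsilon),$$

uniformly in $s$. It also shows that $Q_{sv}$ and $Q_{vv}$ are bounded. On $O=\mathbb R\times I$, therefore, $J=\Lambda_0'(a)+O(\varepsilon)$ has constant sign and $\partial_aJ$ is bounded.

For each $y$ and $a\in I$, exactly one $s$ solves $l(s,a)=y$. Along this curve,

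$$\frac{dr}{da}=\frac J{l_s},\qquad r-l=\Lambda_0(a)+O(\varepsilon).$$

So $\Theta$ is injective on $O$, and its image contains the strip $\{r-l\in\operatorname{supp}\kappa\}$.

Lemma 1 now applies to $\Psi=-G(l)\kappa(r-l)$, and yields (5). By (A1), $p_S(l)/p_S(s)$ is bounded on $O$. So Step I gives $\partial_aN=O(\varepsilon)$.

As $m_0$ is bounded below on $I$, the function $m_0+\partial_aN$ is an exact mixing density with the same tube as $m_0$. It is flexible because $l(O)=\mathbb R$. Theorem 1 gives part (i).

**Step III: Prove the lower bound.** Let $C$ be doubly exact, and put $Z=\mathbb I\{Y\in C\}-\beta$. For bounded $b$, (2) gives

$$\mathbb E[Z\{b(Y)-b(S)\}]=0.$$

Take $b$ to be the identity truncated at $\pm T$. Since $|b(Y)-b(S)|\le|U|$, letting $T\to\infty$ gives $\mathbb E[ZU]=0$.

Put $\nu(u)=\mathbf{Pr}(S+u\in C(S))$, so that the expected measure of $C$ is $\int\nu$. The identities $\mathbb E Z=\mathbb E[ZU]=0$ and (A2) give

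$$\int\nu q=\beta+O(\varepsilon),\qquad\int u\,\nu(u)q(u)\,du=O(\varepsilon).\tag{11}$$

We finish with a Neyman–Pearson argument. Let $A$ be the affine function that agrees with $1/q$ at $L_*$ and $R_*$, and let $\nu_*$ be the indicator of $[L_*,R_*)$. Since $1/q$ is convex, $Aq\ge1$ on this interval and $Aq\le1$ off it. So $(\nu-\nu_*)(1-Aq)\ge0$. By (3) and (11),

$$\int\nu-(R_*-L_*)\ge\int(\nu-\nu_*)Aq=O(\varepsilon).\qquad∎$$

## Appendix C. Proofs for the normal model

### C.1 Proof of Theorem 3

Write the intervals (1) as $[s+L(x),s+R(x))$, indexed by $x=L+R\in\mathbb R$. Thus $a=\Phi(L(x))$ and $\Phi(R)-\Phi(L)=\beta$. Let $\Lambda=R-L$. Differentiating gives

$$L',R'\in(0,1),\qquad\frac{da}{dx}=\phi(R)R',\qquad\Lambda'=2R'-1=\tanh(x\Lambda/4).$$

It follows that $\Lambda(0)\le\Lambda(x)\le\Lambda(0)+|x|$, and that $\Lambda''$ is positive and bounded. Also $J=\Lambda'/(\phi(R)R')$ vanishes only at $x=0$, and $L(x)\uparrow-z_\alpha$ as $x\to\infty$. The bounds in Steps I–III are uniform over $\alpha\in\mathcal A$.

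**Step I: Choose an initial mixing density.** Put

$$\Delta(\lambda,\xi)=\Phi(R(\lambda+\xi)-\lambda)-\Phi(L(\lambda+\xi)-\lambda)-\beta.$$

This is the difference between the normal probabilities of two intervals of equal length, centred at $(\xi-\lambda)/2$ and $(\xi+\lambda)/2$. So $\Delta$ has the sign of $\lambda\xi$.

The ratio $\tilde\Delta=\Delta/\tanh\lambda$ extends smoothly to $\lambda=0$, where it equals $\phi(L(\xi))-\phi(R(\xi))$. It extends continuously to $\lambda=\pm\infty$, where it equals $\pm\{\Phi(z_\alpha\pm\xi)-\beta\}$. Thus $\tilde\Delta$ has the sign of $\xi$ for all $\lambda\in[-\infty,\infty]$. Both $\tilde\Delta$ and $\partial_\lambda\tilde\Delta$ are bounded for $|\xi|\le\eta$.

Choose continuous densities $b_\pm$ that are positive exactly on $(-\eta,\eta)$. By compactness, we can concentrate them near $\pm\eta/2$ so that $\pm\int b_\pm\tilde\Delta(\lambda,\cdot)$ is bounded below by a positive constant. There is then a weight $t(\lambda)\in(0,1)$, with bounded continuous derivative, such that

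$$b_\lambda=t(\lambda)b_++(1-t(\lambda))b_-\qquad\text{satisfies}\qquad\int b_\lambda(\xi)\Delta(\lambda,\xi)\,d\xi=0.\tag{12}$$

Given $S=s$, draw $\xi\sim b_{s/n}$ and take $x=s/n+\xi$. This defines a mixing density with tube $|x-s/n|<\eta$.

This density is flexible. For each $y$ and $\xi$, the equation $s+L(s/n+\xi)=y$ has a solution, and $x=0$ at this solution for at most one $\xi$.

**Step II: Bound its defect $G$.** Put $\lambda=y/(n+1)$. Given $Y=y$, we have

$$U=\lambda+W,\qquad S/n=\lambda-W/n,$$

where $W$ has the $\mathcal N(0,\rho^2)$ density $\phi_\rho$. For fixed $\xi$, coverage is the event $w_L\le W<w_R$. Here $w_R$ is the unique solution of

$$w_R=R(\lambda+\xi-w_R/n)-\lambda,$$

and $w_L$ is defined in the same way from $L$.

Since $0<R'<1$, we have $|\partial_\lambda w_R|\le1$ and $w_R=\{R(\lambda+\xi)-\lambda\}(1+O(1/n))$. The same holds for $w_L$. The coverage error at $y$ is

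$$e(y)=\int\!\!\int_{w_L}^{w_R}b_{\lambda-w/n}(\xi)\,\phi_\rho(w)\,dw\,d\xi-\beta.$$

Replacing $b_{\lambda-w/n}$ by $b_\lambda$ changes this by $O(1/n)$. Since $|t|\phi(t)$ is bounded, (12) then gives $e=O(1/n)$ uniformly in $y$. The displayed formula has a bounded continuous derivative in $\lambda$, so also $e'=O(1/n)$.

Now $G'=p_Ye$ and $G(\pm\infty)=0$. Put $\gamma=G/p_Y$. Mills' ratio gives

$$|\gamma|=O(1/n)\min\{\sqrt n,1/|\lambda|\},\qquad\gamma'=e+\lambda\gamma=O(1/n).$$

Use a fixed smooth cutoff to split $G=G_++G_-$, with $G_+$ supported in $[-1,\infty)$ and $G_-$ in $(-\infty,1]$. Then $\gamma_\pm=G_\pm/p_Y$ and $e_\pm=G_\pm'/p_Y$ have $C^1$ norms $O(n^{-1/2})$.

**Step III: Cancel the defect.** Let $\kappa$ be a smooth density supported in $[-\eta',\eta']$, where $\eta'=\eta\Lambda'(\eta/4)/8$. Put

$$\Lambda_n(r)=\Lambda\Big(\frac r{n+1}+\frac\eta2\Big),\qquad\Psi(l,r)=-G_+(r)\,\kappa(r-l-\Lambda_n(r)).$$

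Take $n$ large. Let $(l,r)\in\operatorname{supp}\Psi$ and $\lambda=r/(n+1)$. Then $r\ge-1$, so $r-l=\Lambda(x)$ for a unique $x>0$, and $|x-\lambda-\eta/2|\le\eta/8$.

The corresponding prediction is $s=r-R(x)$. The quantity $w=R(x)-\lambda=x-\lambda-L(x)$ is bounded, and $s/n=\lambda-w/n$. Therefore

$$x-s/n\in[\eta/4,\,3\eta/4].$$

So the support of $\Psi$ lies in $\Theta(O)$, where $O$ is the part of the tube with $x>0$. The map $\Theta$ is injective there. The quadrant condition of Lemma 1 holds because $|\Lambda_n'|\le1/(n+1)$. Since $\int\Psi(l,y)\,dl=-G_+(y)$, the correction $N_2$ cancels $G_+$.

Using $p_S(s)\phi(R)=p(s,r)=p_Y(r)\phi_\rho(w)$, we find

$$N_2=\frac{\Lambda'(x)}{R'(x)\,\phi_\rho(w)}\Big\{e_+(r)\,\kappa+\gamma_+(r)\,(1-\Lambda_n'(r))\,\kappa'\Big\},$$

with $\kappa$ and $\kappa'$ evaluated at $\Lambda(x)-\Lambda_n(r)$. Here $R'\ge1/2$, and $w$ and $\Lambda''$ are bounded. At fixed $s$, both $r$ and $w$ have bounded $x$-derivatives. By Step II, the density of $x$ changes by $\partial_xN_2=O(n^{-1/2})$.

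On the support of this change, the initial density is at least $\min(b_+,b_-)$, which is bounded below. So positivity is preserved for large $n$. The reflected construction, using $N_1$ and $x<0$, cancels $G_-$.

We now have an exact and flexible mixing density with the same tube. Theorem 1 gives a continuous choice of $x$ with $|x-s/n|\le\eta$. The midpoint is $s+x/2$ and the length is at most $2z_{\alpha/2}+|x|$. This proves (i).

**Step IV: Prove (7).** Write $z=z_\alpha>0$. Every MAPS interval contains $(s-z,s+z)$. Hence $\mathbf{Pr}(|U|<z\mid Y=y)\le\beta$ for almost every $y$, and by continuity for $y=0$. This reads $2\Phi(z/\rho)-1\le\beta$, which is the first inequality.

For the second, let $b(y)=\cos(\pi y/z)$, so that $b(y\pm z)=-b(y)$. On a miss we have $|U|\ge z$, and therefore

$$|b(Y)+b(S)|\le\frac\pi z\,(|U|-z).$$

The miss event has probability $\alpha$ and is independent of each of $S$ and $Y$. Thus

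$$2\alpha\,e^{-\pi^2(n+1)/(2z^2)}\le\alpha\,\mathbb E[b(Y)+b(S)]\le\frac\pi z\,\mathbb E(|U|-z)_+\le\frac{2\pi\alpha}{z^2}.$$

The last step uses $\phi(z)\le(z+1/z)\alpha$. Rearranging completes the proof. ∎

### C.2 Proof of Theorem 4

**Step I: Prove uniqueness.** Let $[l_i,r_i)$, $i=1,2$, be monotone and doubly exact, with lower tail probabilities $a_i(s)$. Put

$$d_-=\mathbb I\{Y<l_1(S)\}-\mathbb I\{Y<l_2(S)\},\qquad d_+=\mathbb I\{Y\ge r_1(S)\}-\mathbb I\{Y\ge r_2(S)\}.$$

Then $\mathbb E[d_-+d_+\mid Y]=0$. By monotonicity, for fixed $Y$ each of $d_\pm$ is a difference of indicators of nested half-lines in $S$, and so has one sign. It follows that $\mathbb E[|d_+|-|d_-|\mid Y]=0$.

Multiply by $\arctan Y$, take expectations, and condition on $S$ instead. This gives

$$0=\mathbb E\int_{a_1(S)\wedge a_2(S)}^{a_1(S)\vee a_2(S)}\big\{\arctan Q(S,v+\beta)-\arctan Q(S,v)\big\}\,dv.$$

The integrand is positive, so $a_1=a_2$ almost everywhere. This proves (i).

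**Step II: Show that a monotone solution of (6) gives an infinite orbit.** Replace $S$ by $S/\rho$. Then $Y\mid S=s\sim\mathcal N(\rho s,1)$. The joint law is invariant under $(s,y)\mapsto(y,s)$ and under $(s,y)\mapsto(-s,-y)$.

Let $[l,r)$ be monotone and doubly exact. Both maps send its band in the plane to another monotone doubly exact band. By Step I, both therefore exchange the regions $\{y<l(s)\}$ and $\{y\ge r(s)\}$, up to null sets.

The endpoints are finite. Clearly $r>-\infty$. If $r(s_0)=\infty$, the first symmetry gives $l\le s_0$ everywhere. The coverage given $S=s$ would then tend to one as $s\to\infty$, which is impossible. The second symmetry shows that $l$ is finite too.

Let $\mathcal G_-$ and $\mathcal G_+$ be the graphs of $l$ and $r$, with jumps filled in by vertical segments. Both symmetries exchange these graphs. The identity

$$\Phi(r-\rho s)-\Phi(l-\rho s)=\beta$$

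holds for left limits and for right limits at every $s$. So each $(s,y)\in\mathcal G_-$ has a partner $(s,y')\in\mathcal G_+$ with $\Phi(y'-\rho s)-\Phi(y-\rho s)=\beta$.

At $s=0$, the second symmetry gives $\Phi(r(0-))+\Phi(r(0+))=1+\beta$. Hence $(0,z_{\alpha/2})\in\mathcal G_+$. Alternately swapping coordinates and passing to the partner gives an infinite real sequence with $x_0=0$, $x_1=z_{\alpha/2}$ and

$$\bar\Phi(t_k)+\bar\Phi(d_k)=\alpha,\qquad t_k=\rho x_k-x_{k-1},\quad d_k=x_{k+1}-\rho x_k,\quad k\ge1.\tag{13}$$

The recursion determines $x_{k+1}$ from $x_{k-1}$ and $x_k$, and it breaks down if $\bar\Phi(t_k)\ge\alpha$. Let $\mathcal Z$ be the set of $\alpha\in(0,1/2]$ for which it never breaks down. It remains to show that $\mathcal Z$ is finite.

**Step III: Show that $\mathcal Z$ is compact.** For $\alpha\in\mathcal Z$, (13) gives $t_k>z_\alpha\ge0$. Hence

$$x_k\ge\rho^{1-k}x_1\to\infty,\qquad d_k\ge(\rho^{-1}-\rho)\,x_k.\tag{14}$$

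The condition $t_1=\rho z_{\alpha/2}>z_\alpha$ fails for small $\alpha$. So $\mathcal Z$ is bounded away from zero.

Let $\alpha_j\in\mathcal Z$ converge to $\alpha_0$. We claim, by induction on $k$, that $x_k(\alpha_j)$ is bounded in $j$. Otherwise, along a subsequence, both $t_k$ and $d_k$ would tend to infinity, contrary to (13). A diagonal subsequence now gives an infinite solution of (13) at $\alpha_0$. So $\mathcal Z$ is closed.

**Step IV: Show that $\mathcal Z$ is locally the zero set of an analytic function.** Fix $\alpha_0\in\mathcal Z$ and put $z_0=z_{\alpha_0}$. Choose $\delta>0$ so that $\bar\Phi^{-1}$ is holomorphic, with bounded derivative, on the disc of radius $2\delta$ about $\alpha_0$, and takes values within $1$ of $z_0$. By (14), we may choose $K$ so that $x^*=x_K(\alpha_0)$ is as large as we wish.

Take complex $x$ and $\alpha$ with $|x-x^*|<1$ and $|\alpha-\alpha_0|<\delta$. Let $\mathcal B$ be the ball of complex sequences $t=(t_k)_{k>K}$ with $\sup_k|t_k-z_0|\le1$. For $t\in\mathcal B$, set $x_K=x$ and define, for $k>K$,

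$$x_k=\frac{x_{k-1}+t_k}\rho,\qquad d_k=x_{k+1}-\rho x_k,\qquad T(t)_k=\bar\Phi^{-1}\big(\alpha-\bar\Phi(d_k)\big).$$

Summing the linear recursion gives

$$d_k=(\rho^{-1}-\rho)\,\rho^{K-k}\,(x^*+O(1)).$$

Also $d_k$ is Lipschitz in $t$, for the supremum norm, with constant $O(\rho^{K-k})$. The implied constants depend only on $\rho$ and $z_0$.

For large $x^*$, all $d_k$ lie in the sector $|\arg d|\le\pi/8$. There, the identity $\bar\Phi(d)=\int_0^\infty\phi(d+v)\,dv$ gives

$$|\bar\Phi(d)|\le2|\phi(d)|\le e^{-|d|^2/4}.$$

So for large $x^*$, the map $T$ sends $\mathcal B$ into itself with Lipschitz constant at most $1/2$. Its fixed point is a uniform limit of iterates. Hence its first coordinate $\tau(x,\alpha)$ is holomorphic, and the fixed point is real when $x$ and $\alpha$ are real.

For real $\alpha$ near $\alpha_0$, the terms $x_0,\dots,x_{K+1}$ of (13) exist and are analytic in $\alpha$. We claim that such an $\alpha\le1/2$ belongs to $\mathcal Z$ if and only if

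$$\rho\,x_{K+1}(\alpha)-x_K(\alpha)=\tau(x_K(\alpha),\alpha).\tag{15}$$

If $\alpha\in\mathcal Z$, then (13) and (14) show that its sequence $(t_k)_{k>K}$ lies in $\mathcal B$ and is fixed by $T$. This gives (15). Conversely, if (15) holds, the fixed point continues the orbit for ever. Both sides of (15) are analytic in $\alpha$.

**Step V: Conclude.** The accumulation points of $\mathcal Z$ form a closed subset of $(0,1/2]$, and belong to $\mathcal Z$ by Step III. By Step IV and the identity theorem, they also form an open subset. This subset omits small $\alpha$, so it is empty. Thus $\mathcal Z$ is compact and discrete, and hence finite. ∎
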